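# One Antichain Attains the Rademacher Average of a [0,1]-Valued Poset Family up to $O(1/\sqrt m)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every finite family of $[0,1]$-valued functions, with means at most $\tau$ on a sample of size $m$, contains an antichain whose Empirical Rademacher Average (ERA) is within $K\sqrt{\tau/m}$ of the ERA of the whole family. The constant $K$ is absolute, and the order of the loss is optimal. For families of $N$ functions, one may take $K=1.57$ at the price of an extra term $4(\ln N/m)^{2/3}$. This constant is less than twice the best possible. The same explicit bound holds for the expected one-sided supremum deviation, when $\tau$ bounds the expectations.

These results limit how far the True Frequent Pattern algorithm TFP-R can be improved. TFP-R only needs to control an unknown antichain, yet it pays for all the candidate patterns. For $\{0,1\}$-valued patterns and logarithmically many Monte-Carlo trials, paying only for the worst antichain gains, with high probability, no more than lowering its cut-off by $O(1/\sqrt m)$.

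## 1 Introduction

Many pattern mining algorithms work on a sample, and must bound how far the observed frequencies are from the true ones. Rademacher averages give such bounds simultaneously for a whole family of patterns. With MCRapper, Pellegrina, Cousins, Vandin, and Riondato [16] showed that the partial order on the patterns helps to *compute* Monte-Carlo estimates of these averages.

In this work we ask whether the order also helps to make the bounds *smaller*. The question comes from TFP-R, the algorithm in [16] for finding patterns with true frequency at least $\theta$. To avoid false positives, it suffices to control the deviations on the *negative border*, i.e., on the most general patterns with true frequency below $\theta$. The border is unknown, so TFP-R uses the Rademacher average of all the patterns it has not yet reported.

This step looks wasteful. The border is always an *antichain*, while the unreported patterns may span many levels of the poset. It would be enough to pay for the worst antichain among them, and Riondato and Vandin [17] do impose an antichain constraint in their earlier method based on VC-dimension. We determine how much the constraint can save for Rademacher averages.

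**Contributions.** All our results concern finite families of $[0,1]$-valued functions, ordered pointwise.

- If all the sample means are at most $\tau$, a single antichain attains the ERA of the family up to an additive $K\sqrt{\tau/m}$ (Thm. 4.1). There is no multiplicative loss, and no dependence on the size or height of the poset. A chain of itemsets shows that this order is optimal (Prop. 6.1).
- By a different method, we bound the loss by $1.57\sqrt{\tau/m}+4(\ln N/m)^{2/3}$ for $N$ functions (Thm. 4.3). No constant below $\sqrt{2/\pi}\approx0.798$ can replace $1.57$. The method also applies to the expected one-sided supremum deviation, so the phenomenon is not caused by symmetrization.
- For $\{0,1\}$-valued patterns, we compare TFP-R with an idealized variant that maximizes exactly over the antichains in every round. With logarithmically many trials and high probability, the variant reports nothing that TFP-R would miss with a cut-off lower by $O(1/\sqrt m)$ (Thm. 5.1).

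## 2 Related Work

The closest works are [16] and [17]. Neither quantifies the gain from the antichain constraint, and we know of no later work that does.

The best bound we know to follow directly from standard tools depends on the height. A poset of height $h\ge2$ is a union of $h$ antichains [13], so concentration and a union bound give a loss of $O(\sqrt{\tau\ln h/m})$. On a sample, even a $\{0,1\}$-valued family can have height $m+1$. This bound is then of larger order than the ERA of any family of fixed VC-dimension. Majorizing measures and their information-theoretic versions [11] describe expected suprema up to constant factors, whereas we need the leading constant to be one.

Our first proof combines ball growing [1] with a monotone variant of min-wise hashing [3]. The hash separates comparable elements, like the checksum of a Berger code [2]. We also use Chatterjee's idea that a noise-sensitive maximizer implies many distant near-maximizers [4].

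Our second proof uses the entropy splitting of Csiszár, Körner, Lovász, Marton, and Simonyi [7], a standard Gaussian approximation [5], and a stability property of optimal transport. Dimension-free stability of Brenier potentials for a Gaussian source was proved by Letrouit and Manole [10] and by Ruan [18]; see also [15]. Our Lemma A.2 is an entropy variant of these results, and its approach through the barycenters of transport cells belongs to that line of work. We prove the three auxiliary lemmas for completeness and do not claim them as new.

## 3 Preliminaries

Let $\mathcal F$ be a finite nonempty family of measurable functions from a domain $\mathcal X$ to $[0,1]$. Let $\mathcal S=\{s_1,\dots,s_m\}$ be a bag of points of $\mathcal X$, and write $\hat{\mathbb E}_{\mathcal S}[f]\doteq\frac1m\sum_i f(s_i)$. When $\mathcal S$ is drawn i.i.d. from a distribution $\mu$, the *one-sided supremum deviation* is
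$$\mathsf{SD}^+(\mathcal F,\mathcal S)\doteq\max_{f\in\mathcal F}\big(\hat{\mathbb E}_{\mathcal S}[f]-\mathbb E_\mu[f]\big).$$

### 3.1 Poset families and antichains

For nonnegative functions, the order of [16] is $f\preceq g$ iff $f\ge g$ pointwise. For itemsets, $f_P(x)=1$ iff the transaction $x$ contains $P$, and $\preceq$ is inclusion of itemsets.

A *chain* is a set of pairwise comparable elements. An *antichain* is a nonempty set with no two distinct comparable elements. The negative border consists of the $\preceq$-minimal functions among those with $\mathbb E_\mu[f]<\theta$, so it is an antichain unless it is empty.

### 3.2 Rademacher averages

For a finite $T\subset\mathbb R^m$, and $\sigma$ uniform on $\{-1,1\}^m$, let
$$\varphi_T(\sigma)\doteq\max_{x\in T}\langle\sigma,x\rangle,\qquad W(T)\doteq\mathbb E\,\varphi_T(\sigma),$$
with $\varphi_\emptyset=-\infty$. Let $T$ be the set of *traces* $(f(s_1),\dots,f(s_m))$, $f\in\mathcal F$. The ERA is $\hat{\mathsf R}(\mathcal F,\mathcal S)\doteq W(T)/m$. Given $n$ independent sign vectors $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_n$, its Monte-Carlo estimate, the *$n$-MCERA*, is $\hat{\mathsf R}^n_m(\mathcal F)\doteq\frac1{nm}\sum_j\varphi_T(\boldsymbol\sigma_j)$.

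We use three known facts. For $h:\{-1,1\}^m\to\mathbb R$, let $\mathrm{Inf}(h)\doteq\frac14\sum_i\mathbb E(h(\sigma)-h(\sigma^{\oplus i}))^2$, where $\sigma^{\oplus i}$ has the $i$-th sign flipped. A *$q$-resampling* of $\sigma$ redraws each sign independently with probability $q$.

**Fact 3.1** ([14, Ch. 2]). *We have $\mathrm{Var}(h)\le\mathrm{Inf}(h)$. If $\sigma'$ is a $q$-resampling of $\sigma$, then $\mathbb E(h(\sigma)-h(\sigma'))^2\le2q\,\mathrm{Inf}(h)$.*

**Fact 3.2** (Small-set expansion [14, Sect. 9.5]). *Let $\sigma'$ be a $(1-\varrho)$-resampling of $\sigma$, with $\varrho\in[0,1]$. If $\Pr(\sigma\in E)=p$, then $\Pr(\sigma\in E,\ \sigma'\in E)\le p^{2/(1+\varrho)}$.*

**Fact 3.3** (Talagrand [19]). *If $h:\mathbb R^m\to\mathbb R$ is convex and $a$-Lipschitz in the Euclidean norm, then $h(\sigma)$ differs from its median by more than $t$ with probability at most $4e^{-t^2/(16a^2)}$.*

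## 4 Antichain Bounds

Our main result is a lower bound to the ERA of the worst antichain.

**Theorem 4.1.** *There is an absolute constant $K$ with the following property. Let $\tau>0$, and assume $\hat{\mathbb E}_{\mathcal S}[f]\le\tau$ for every $f\in\mathcal F$. Then some antichain $\mathcal A\subseteq\mathcal F$ satisfies*
$$\hat{\mathsf R}(\mathcal A,\mathcal S)\ \ge\ \hat{\mathsf R}(\mathcal F,\mathcal S)-K\sqrt{\frac\tau m}.$$

We remove the comparable pairs in rounds, starting from those with the closest means. The cost of a round decreases geometrically with its scale, so the number of rounds does not matter.

### 4.1 Bands

Let $M=\tau m$, and let $T\subset[0,1]^m$ be finite and nonempty, with $\|x\|_1\le M$ for all $x\in T$. If $M/D$ is an integer, the *$D$-bands* are the intervals $[0,D],(D,2D],\dots,(M-D,M]$. A vector belongs to the band containing its $\ell_1$ norm.

A set is *$D$-flat* if no two distinct, coordinatewise comparable elements belong to the same $D$-band. Thus a nonempty set is $M$-flat iff it is an antichain. The next lemma bounds the cost of one round (proof in App. A.1).

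**Lemma 4.2.** *Let $j\ge0$ be an integer, $D=2^{-j}M$, and $k=\lfloor2^{j/11}\rfloor$. If $T$ is $(D/2)$-flat, then it has a nonempty $D$-flat subset $T'$ with $W(T')\ge W(T)-51\sqrt{M/k}$.*

To deduce Thm. 4.1, let $T$ be the set of traces. Distinct comparable vectors have distinct norms, so $T$ is $2^{-J}M$-flat for some $J$. Apply the lemma for $j=J-1,\dots,0$. The result is an antichain of traces, and the total loss is at most $K\sqrt M$, where
$$K=51\sum_{j\ge0}\lfloor2^{j/11}\rfloor^{-1/2}<\infty.$$
Choose one function for each remaining trace. These functions are incomparable on $\mathcal S$, hence on $\mathcal X$. Dividing by $m$ gives the theorem.

### 4.2 The construction

We now describe the set $T'$ of Lemma 4.2. Call $x\in T$ *low* or *high* according to which half of its $D$-band it belongs to. A *conflict* is a pair $x\le y$ of distinct elements in the same $D$-band. As $T$ is $(D/2)$-flat, in every conflict $x$ is low, $y$ is high, and $\|x-y\|_1\le D$.

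Let $x(\sigma)$ be a maximizer of $\langle\sigma,\cdot\rangle$ on $T$, with a fixed tie-breaking rule, and let $\pi$ be its distribution. Where $\pi$ is concentrated, we can afford to choose between low and high deterministically. Where it is spread out, there are many distant near-maximizers, and a random choice is likely to spare one of them.

Set $L=k^4$ and $r=2DL$, and let $B(z,r)$ denote the closed $\ell_1$ ball.

**Step 1: forming clusters.** Start from $U=T$. While some $z\in U$ has $\pi(U\cap B(z,r))\ge e^{-L}$, do the following. Let $B_i=U\cap B(z,r+iD)$, and take the least $i\ge0$ with
$$\pi(B_{i+1})\le(1+k^{-2})\,\pi(B_i).$$
Declare $B_i$ a *cluster* with center $z$, discard the *shell* $B_{i+1}\setminus B_i$, and remove $B_{i+1}$ from $U$. From now on, $U$ is the set left at the end.

**Step 2: choosing inside the clusters.** The *parts* of a cluster are its set of low elements and its set of high elements, when nonempty. If the center is $z$, keep a part $Q$ that maximizes the median of $h_Q(\sigma)\doteq\varphi_Q(\sigma)-\langle\sigma,z\rangle$.

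**Step 3: hashing the rest.** For each $D$-band, with right endpoint $b$, draw an independent Poisson process on $(-\infty,1]^m$ with intensity
$$D^{-m}\exp\big((a_1+\dots+a_m-b)/D\big)\,da.$$
Call $x\in U$ *marked* if the process of its band has a point $a\le x$. Keep the marked low elements and the unmarked high elements of $U$.

Let $T'$ be the set of all kept elements. The shells put each cluster at distance more than $D$ from the other clusters and from $U$. A conflict in $T'$ would therefore lie inside one cluster or inside $U$. The first case is excluded by Step 2. The second is excluded because, in a conflict $x\le y$, if $x$ is marked then so is $y$. Hence $T'$ is always $D$-flat.

### 4.3 Explicit constants

The constant $K$ above is large. The next result gives a small one, with an extra term that is of lower order when $\tau$ is fixed and $\ln N=o(m^{1/4})$ (proof in App. A.1).

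**Theorem 4.3.** *Let $N=|\mathcal F|$, $\tau>0$, and*
$$e_m\doteq1.57\sqrt{\frac\tau m}+4\Big(\frac{\ln N}m\Big)^{2/3}.$$

*(a) If $\hat{\mathbb E}_{\mathcal S}[f]\le\tau$ for all $f\in\mathcal F$, then some antichain $\mathcal A\subseteq\mathcal F$ has $\hat{\mathsf R}(\mathcal A,\mathcal S)\ge\hat{\mathsf R}(\mathcal F,\mathcal S)-e_m$.*

*(b) If $\mathbb E_\mu[f]\le\tau$ for all $f\in\mathcal F$, then some antichain $\mathcal A\subseteq\mathcal F$, depending only on $\mathcal F$ and $\mu$, satisfies for every $m$*
$$\mathbb E_{\mathcal S}\,\mathsf{SD}^+(\mathcal A,\mathcal S)\ \ge\ \mathbb E_{\mathcal S}\,\mathsf{SD}^+(\mathcal F,\mathcal S)-e_m.$$

Both parts come from a bound for Gaussian processes, in which $N$ does not appear.

**Proposition 4.4.** *Let $\lambda$ be a probability measure. Let $T$ be a finite nonempty set of $[0,1]$-valued elements of $L^2(\lambda)$, with integrals at most $\tau$, ordered almost everywhere. Let the vectors $v_f\in\mathbb R^d$, $f\in T$, satisfy $\|v_f-v_g\|_2\le\|f-g\|_{L^2(\lambda)}$. For $G$ standard Gaussian, write $w(A)\doteq\mathbb E\max_{f\in A}\langle G,v_f\rangle$. Then some antichain $A\subseteq T$ has*
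$$w(A)\ \ge\ w(T)-\tfrac43\sqrt{2\tau\ln2}.$$

## 5 Applications

By Thm. 4.3(b), a number that bounds the expected one-sided deviation of every antichain in a family also bounds that of the whole family, up to $e_m$. This holds however the number was obtained. We now look at the consequences for one algorithm.

**Mining True Frequent Patterns.** TFP-R [16, Alg. 3] draws its signs once, and starts with the whole language $\mathcal L$ as its candidate set $\mathcal C$. In each round it reports, and removes from $\mathcal C$, the patterns whose sample mean is at least the *cut-off*
$$\theta+\varepsilon\big(\hat{\mathsf R}^n_m(\mathcal C)\big).$$
It stops when nothing is removed or nothing is left.

The function $\varepsilon$ comes from [16, Thm. 3.2]. For confidence $1-\delta$, let $\ell=\ln(4/\delta)$. Let $v=\theta(1-\theta)$ if $\theta<1/2$, and $v=1/4$ otherwise. Then
$$\varepsilon(x)=2u+\sqrt{\frac{2\ell(v+8u)}m}+\frac{2\ell}{3m},$$
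where
$$u=y+\frac{\sqrt{(4my+\ell)\ell}+\ell}{2m},\qquad y=\max\Big\{0,\ x+\sqrt{\frac{2\ell}{nm}}\Big\}.$$
We truncate $y$ at zero so that the formula is always defined.

Let TFP-B be the variant that uses the same signs and the cut-off
$$\theta+\varepsilon\Big(\max_{\mathcal A\subseteq\mathcal C\text{ antichain}}\hat{\mathsf R}^n_m(\mathcal A)\Big).$$
We ignore the cost of computing this maximum. The proof of the next result is in App. A.1.

**Theorem 5.1.** *Let $\mathcal L$ be a finite family of $\{0,1\}$-valued functions, and fix $\mathcal S$ and $\eta\in(0,1)$. Let $\tau^*$ be the largest sample mean of a pattern not reported by TFP-R, or $0$ if there is none. Put*
$$\xi\doteq K'\Big(1+\sqrt{\frac{\ln(2m/\eta)}n}\Big)\sqrt{\frac{\tau^*}m},$$
*for a suitable absolute constant $K'$. With probability at least $1-\eta$ over the signs, every pattern reported by TFP-B is also reported by TFP-R when its cut-off is lowered by $\xi$ in every round.*

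The cut-off already contains a confidence term of at least $\sqrt{2v\ell/m}$. When $\theta\le1/2$, $\tau^*=O(\theta)$, and $n\ge\ln(2m/\eta)$, the shift $\xi$ is at most a constant multiple of that term, however complex the language is.

These results concern the worst antichain among the candidates. The actual negative border may be simpler, and methods that use further information to discard candidates may gain more. Theorem 4.1 then applies to the candidates that they retain.

## 6 Examples

The first example shows that an additive loss is unavoidable.

**Proposition 6.1.** *For all integers $1\le M\le m$, there are a family of $M+1$ itemsets and a sample of size $m$, with all frequencies at most $\tau=M/m$, such that every antichain has ERA zero and*
$$\hat{\mathsf R}(\mathcal F,\mathcal S)\ge\big(\sqrt{2/\pi}-o(1)\big)\sqrt{\tau/m}\qquad\text{as }M\to\infty.$$

*Proof.* Take the itemsets $\{1,\dots,k\}$, $1\le k\le M+1$. Let $s_i=\{1,\dots,i\}$ for $i\le M$, and let the other transactions be empty. The antichains are singletons, which have ERA zero.

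The supports are the suffixes of $(s_1,\dots,s_M)$, including the empty one. Hence $m\hat{\mathsf R}(\mathcal F,\mathcal S)=\mathbb E\max_{0\le k\le M}S_k$ for a simple random walk $S_k$. By the reflection principle, this equals $\mathbb E|S_M|-\Pr(S_M>0)$, which is asymptotic to $\sqrt{2M/\pi}$. ∎

With $M=m\to\infty$, the second term of $e_m$ is negligible. The best constant in Thm. 4.3(a) therefore lies between $\sqrt{2/\pi}$ and $1.57$.

The second example shows that the most natural antichains, namely patterns of equal frequency, do not give Thm. 4.1. Let $m=2p$, with $p\ge4$ a power of two. For $1\le k<p$, let the trace of $f_k$ be the $k$-th nonconstant row of the Sylvester–Hadamard matrix of order $p$, in $0/1$ form, followed by $k$ ones and $p-k$ zeros.

All frequencies are different, so each class of equal frequency has ERA zero. The $p-1$ traces are at pairwise Hamming distance at least $p/2$. Sudakov minoration for Bernoulli processes [20, Sect. 6.4] then gives an ERA of $\Omega(\sqrt{\ln m/m})$ for the family.

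## 7 Conclusion

We showed that the ERA of a finite $[0,1]$-valued poset family is attained on one antichain, up to an additive term of optimal order $\sqrt{\tau/m}$. Knowing only that the negative border is an antichain therefore cannot improve the complexity term of TFP-R by more than this order.

We leave open whether $\sqrt{2/\pi}$ is the right constant, and whether Thm. 4.3(b) has a version with no dependence on $N$.

## A Appendix

### A.1 Missing Proofs

**Proof of Lemma 4.2.** Let $Q\subseteq T$ be nonempty. If $x$ attains $\varphi_Q(\sigma)$, then $\varphi_Q(\sigma)-\varphi_Q(\sigma^{\oplus i})\le2x_i$. This difference has a symmetric distribution, and $\|x\|_2^2\le\|x\|_1\le M$. Hence
$$\mathrm{Var}(\varphi_Q)\le\mathrm{Inf}(\varphi_Q)\le2M.\tag{1}$$

Suppose first that $k<100$. If all the elements are low, or all are high, keep $T$. Otherwise keep the low set or the high set, whichever has the larger $W$. By (1), the loss is at most $2\sqrt{2M}\le51\sqrt{M/k}$. From now on $k\ge100$, and $T'$ is as in Sect. 4.2.

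*Clusters.* The clusters are disjoint and have mass at least $e^{-L}$, so there are at most $e^L$ of them. The shells have total mass at most $k^{-2}$. The index $i$ in Step 1 satisfies $(1+k^{-2})^ie^{-L}\le1$, so $i\le2k^6$. Thus each cluster has $\ell_1$ radius at most $4Dk^6$.

It follows that each $h_Q$ is convex, with squared Lipschitz constant at most $4Dk^6$. Let $t=12\sqrt{M/k}$, and call $\sigma$ *regular* if $h_Q(\sigma)$ is within $t$ of its median for every part $Q$ of every cluster. As $M/D\ge k^{11}$, we have $t^2/(64Dk^6)\ge2L$. By Fact 3.3 and a union bound over at most $2e^L$ parts,
$$\Pr(\sigma\text{ is not regular})\le8e^{-L}.\tag{2}$$
Since Step 2 keeps the part with the larger median,
$$\sigma\text{ regular and }x(\sigma)\text{ in a cluster}\ \Longrightarrow\ \varphi_T(\sigma)-\varphi_{T'}(\sigma)\le2t.\tag{3}$$

*Marks.* For $x\in[0,1]^m$, the process of the band with right endpoint $b$ has, in expectation,
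$$\Lambda(x)=e^{(\|x\|_1-b)/D}$$
points below $x$. For $x$ in that band, $\Lambda(x)\in[e^{-1},1]$. So each element of $U$ is kept with probability at least $\min\{1-e^{-1/e},e^{-1}\}>0.3$.

Let $x,y\in U$ be in the same band, with coordinatewise minimum $x\wedge y$. The indicators that they are unmarked have covariance
$$e^{-\Lambda(x)-\Lambda(y)+\Lambda(x\wedge y)}\big(1-e^{-\Lambda(x\wedge y)}\big)\in[0,\Lambda(x\wedge y)].$$
Moreover, $\|x\wedge y\|_1=\frac12(\|x\|_1+\|y\|_1-\|x-y\|_1)\le b-\frac12\|x-y\|_1$. Different bands are independent. Therefore, for all $x,y\in U$,
$$\big|\mathrm{Cov}(\mathbf 1_{x\in T'},\mathbf 1_{y\in T'})\big|\le\kappa(x,y)\doteq e^{-\|x-y\|_1/(2D)}.\tag{4}$$

*Resampled maximizers are far apart.* Let $q=k^{-3}$. Given $\sigma$, draw independent $q$-resamplings $\sigma^1,\dots,\sigma^k$, and put $x^i=x(\sigma^i)$. All signs are independent of the processes of Step 3. We claim that
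$$\mathbb E\big[\kappa(x^1,x^2)\mathbf 1_{x^1,x^2\in U}\big]\le2e^{-k/2}.\tag{5}$$

Cut each coordinate axis at the points of a new, independent Poisson process of rate $1/(2D)$. This partitions $\mathbb R^m$ into boxes, and $x,y$ fall in the same box with probability exactly $\kappa(x,y)$. Write $V(x)$ for the box of $x$.

The pair $(\sigma^1,\sigma^2)$ is distributed as in Fact 3.2, with $\varrho=(1-q)^2$. Put $\alpha=(1-\varrho)/(1+\varrho)\in[q/2,1]$. Apply that fact to the sets $\{\sigma:x(\sigma)\in U\cap V\}$, and then Jensen's inequality. The left side of (5) is at most
$$\mathbb E\sum_V\pi(U\cap V)^{1+\alpha}=\sum_{x\in U}\pi(x)\,\mathbb E\big[\pi(U\cap V(x))^\alpha\big]\le\sum_{x\in U}\pi(x)\Big(\sum_{y\in U}\pi(y)\kappa(x,y)\Big)^\alpha.$$
In the inner sum, the points of $B(x,r)$ have total mass below $e^{-L}$, because Step 1 has ended. The other points have $\kappa(x,y)\le e^{-L}$. The whole expression is thus at most $(2e^{-L})^\alpha\le2e^{-k/2}$, which proves (5).

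*Some resampling loses little.* Condition on signs for which all the $x^i$ are in $U$. The number of indices $i$ with $x^i\in T'$ has mean at least $0.3k$. By (4), its variance is at most $k/4+\sum_{i\ne i'}\kappa(x^i,x^{i'})$. Apply Chebyshev's inequality, and then average over the signs using (5):
$$\Pr\big(x^i\in U\setminus T'\text{ for all }i\big)\le\frac3k+24e^{-k/2}.\tag{6}$$

Suppose that no $x^i$ is in a shell, every $\sigma^i$ is regular, and the event in (6) fails. Then some $x^i$ is in a cluster or in $T'$. By (3), in both cases
$$\varphi_T(\sigma^i)-\varphi_{T'}(\sigma^i)\le2t\quad\text{for some }i,\tag{7}$$
and in particular $T'\ne\emptyset$. By (2) and (6), the probability that (7) fails is at most
$$\frac1k+8ke^{-L}+\frac3k+24e^{-k/2}\le\frac5k.$$

*Back to $\sigma$.* For a fixed nonempty $T'$, let $Z=\varphi_T-\varphi_{T'}$. By (1), $\mathrm{Inf}(Z)\le8M$. Fact 3.1, Markov's inequality, and a union bound give
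$$\Pr\Big(\max_i|Z(\sigma)-Z(\sigma^i)|>\sqrt{M/k}\Big)\le k\cdot\frac{16qM}{M/k}=\frac{16}k.$$

Let $u=25\sqrt{M/k}$. Combining this with (7), with probability at least $1-21/k$ we have $T'\neq\emptyset$ and $Z(\sigma)\le u$. We can therefore fix an outcome of Step 3 for which $T'\ne\emptyset$ and $p\doteq\Pr_\sigma(Z>u)\le21/k<1/2$.

By the Cauchy–Schwarz inequality,
$$\mathbb EZ\le(1-p)u+p\,\mathbb EZ+\sqrt{p\,\mathrm{Var}(Z)}.$$
As $\mathrm{Var}(Z)\le8M$, we conclude that $\mathbb EZ\le u+2\sqrt{168M/k}\le51\sqrt{M/k}$. ∎

The proof of Prop. 4.4 needs two lemmas.

**Lemma A.1** (Entropy splitting [7]). *Let $\pi$ be a distribution on a finite poset. There are a random antichain $\mathbf A$ and an independent random chain $\mathbf C$ such that $\mathbf A\cap\mathbf C$ is almost surely a single element, with distribution $\pi$.*

*Proof.* Restrict the poset to the support of $\pi$. Let $a$ maximize $\sum_x\pi(x)\ln a_x$ over the convex hull of the indicator vectors of antichains, and put $b_x=\pi(x)/a_x$. First-order optimality gives $\sum_{x\in A}b_x\le1$ for every antichain $A$.

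By the polyhedral form of Dilworth's theorem [6, 8], every nonnegative vector with this property is a convex combination of indicator vectors of chains, possibly empty. Take $\mathbf A$ and $\mathbf C$ independent, with inclusion probabilities $a$ and $b$. The events $\{x\in\mathbf A\cap\mathbf C\}$ are disjoint, and their probabilities $a_xb_x=\pi(x)$ sum to one. ∎

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We write $\mathrm{KL}(\rho)$ for the relative entropy of $\rho$ with respect to $\gamma$, $H$ for Shannon entropy, and $I$ for mutual information. Fix a distribution $\nu$ with full support on a finite set $\Gamma$. For $s:\Gamma\to\mathbb R^d$, consider Fernique's functional [9]
$$h_\rho(s)\doteq\max\mathbb E\langle Y,s(\mathbf c)\rangle,$$
where the maximum is over all couplings of $Y\sim\rho$ and $\mathbf c\sim\nu$.

**Lemma A.2.** *If the distribution $\rho$ has a bounded density with respect to $\gamma$, then $h_\rho-h_\gamma$ is $\sqrt{2\,\mathrm{KL}(\rho)}$-Lipschitz on $L^2(\nu;\mathbb R^d)$.*

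*Proof.* Both $h_\gamma$ and $h_\rho$ are convex and Lipschitz on this finite-dimensional space. Where one of them is differentiable, its gradient is the map $c\mapsto\mathbb E[Y\mid\mathbf c=c]$ of an optimal coupling. Call these gradients $b_0$ for $\gamma$ and $b_1$ for $\rho$. It suffices to show that $\|b_1-b_0\|^2\le2\,\mathrm{KL}(\rho)$ for almost every $s$, so we may assume that $s$ is injective.

By Kantorovich duality, there are $\psi_0,\psi_1\in\mathbb R^\Gamma$ such that the two optimal couplings send $y$ to the $c$ maximizing $\langle y,s(c)\rangle-\psi_0(c)$ and $\langle y,s(c)\rangle-\psi_1(c)$, respectively. Let $\psi_t=(1-t)\psi_0+t\psi_1$, and let $P^t_c$ be the set of $y$ for which $c$ is a maximizer under $\psi_t$.

For each $t$, these cells partition $\mathbb R^d$ up to null sets. Their defining inequalities are linear in $(y,\psi)$, so
$$(1-t)P^0_c+tP^1_c\subseteq P^t_c.$$

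Fix $c$, and let $\alpha_0=\gamma(\cdot\mid P^0_c)$ and $\alpha_1=\rho(\cdot\mid P^1_c)$. Their means are $b_0(c)$ and $b_1(c)$. Their displacement interpolation $\alpha_t$ is supported on $P^t_c$, so $\mathrm{KL}(\alpha_t)\ge-\ln\gamma(P^t_c)$.

Displacement convexity ([12], [21, Thm. 5.15]) states that
$$\mathrm{KL}(\alpha_t)\le(1-t)\mathrm{KL}(\alpha_0)+t\,\mathrm{KL}(\alpha_1)-\tfrac{t(1-t)}2\,\mathcal W_2(\alpha_0,\alpha_1)^2,$$
and the Wasserstein distance $\mathcal W_2(\alpha_0,\alpha_1)$ is at least $\|b_1(c)-b_0(c)\|_2$.

Average over $c\sim\nu$. Since $\gamma(P^0_c)=\rho(P^1_c)=\nu(c)$, the averages of $\mathrm{KL}(\alpha_0)$ and $\mathrm{KL}(\alpha_1)$ are $H(\nu)$ and $H(\nu)+\mathrm{KL}(\rho)$. By Gibbs' inequality, the average of $-\ln\gamma(P^t_c)$ is at least $H(\nu)$. Hence
$$0\le t\,\mathrm{KL}(\rho)-\tfrac{t(1-t)}2\|b_1-b_0\|^2.$$
Divide by $t$ and let $t\to0$. ∎

**Proof of Prop. 4.4.** Define bands and flatness as in Sect. 4.1, with $\int f\,d\lambda$ in place of $\|x\|_1$ and $\tau$ in place of $M$. We show that, for $D=16^{-j}\tau$, a $(D/16)$-flat set $T$ has a nonempty $D$-flat subset $A$ with
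$$w(A)\ge w(T)-\sqrt{2D\ln2}.\tag{8}$$
Iterating from a large $j$ down to $j=0$ then proves the proposition, because $\sum_j4^{-j}=4/3$.

Retain only the order relations between elements of the same $D$-band. The antichains of the new poset are the nonempty $D$-flat sets, and its chains have at most $16$ elements.

Let $X$ maximize $\langle G,v_f\rangle$ over $f\in T$, with a fixed tie-breaking rule, and apply Lemma A.1 to the distribution of $X$. Draw $(\mathbf A,\mathbf C)$ conditionally on $\mathbf A\cap\mathbf C=\{X\}$, independently of $G$ given $X$. Then $\mathbf A$ and $\mathbf C$ are independent, so every possible $A$ meets every possible $C$ in exactly one element.

Let $s_A(C)$ be the vector $v_f$ of that element, and put $\bar s=\mathbb E\,s_{\mathbf A}$. Let $\nu$ be the distribution of $\mathbf C$. Let $\rho_A$ be the distribution of $G$ given $\mathbf A=A$, which has density at most $1/\Pr(\mathbf A=A)$ with respect to $\gamma$. We have three inequalities:

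- $w(T)\le\mathbb E\,h_{\rho_{\mathbf A}}(s_{\mathbf A})$, because given $\mathbf A=A$ the pair $(G,\mathbf C)$ is a coupling of $\rho_A$ and $\nu$.
- $h_\gamma(s_A)\le w(A)$, because $s_A$ takes its values in $\{v_f:f\in A\}$.
- $\mathbb E\,h_{\rho_{\mathbf A}}(\bar s)\le h_\gamma(\bar s)$, because averaging couplings of $\rho_A$ and $\nu$ over $A$ gives a coupling of $\gamma$ and $\nu$.

With Lemma A.2 and the Cauchy–Schwarz inequality, they give
$$
\begin{aligned}
w(T)-\mathbb E\,w(\mathbf A)&\le\mathbb E\big[(h_{\rho_{\mathbf A}}-h_\gamma)(s_{\mathbf A})-(h_{\rho_{\mathbf A}}-h_\gamma)(\bar s)\big]\\
&\le\sqrt{2\,\mathbb E\,\mathrm{KL}(\rho_{\mathbf A})\cdot\mathbb E\|s_{\mathbf A}-\bar s\|_{L^2(\nu)}^2}.
\end{aligned}
$$

For the first factor, data processing and the independence of $\mathbf A$ and $\mathbf C$ give
$$\mathbb E\,\mathrm{KL}(\rho_{\mathbf A})=I(\mathbf A;G)\le I(\mathbf A;X)\le I(\mathbf A;X\mid\mathbf C)\le\ln16.$$

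For the second, let $X'$ be a conditionally independent copy of $X$ given $\mathbf C$. Then
$$\mathbb E\|s_{\mathbf A}-\bar s\|_{L^2(\nu)}^2=\tfrac12\mathbb E\|v_X-v_{X'}\|_2^2\le\mathbb E\int\mathrm{Var}\big(X(\omega)\mid\mathbf C\big)\,d\lambda(\omega).$$
If $f\le g$ are the extreme elements of $\mathbf C$, the integrand is at most $(g-f)^2/4\le(g-f)/4$ almost everywhere. As $f$ and $g$ are in the same band, the integral is at most $D/4$.

Thus $w(T)-\mathbb E\,w(\mathbf A)\le\sqrt{2D\ln2}$, and some value of $\mathbf A$ satisfies (8). ∎

**Lemma A.3** (cf. [5]). *Let $Y_1,\dots,Y_m$ be independent centered random vectors in $[-1,1]^N$. Let $Z$ be a centered Gaussian vector with the covariance of $\sum_iY_i$. The expected largest coordinates of $\sum_iY_i$ and of $Z$ differ by at most $2(m\ln^2N)^{1/3}$.*

*Proof.* The case $N=1$ is trivial. Otherwise, let $\Phi(y)=\beta^{-1}\ln\sum_fe^{\beta y_f}$, so that $0\le\Phi(y)-\max_fy_f\le\beta^{-1}\ln N$.

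The derivative $\nabla^3\Phi(y)[a,b,b]$ is $\beta^2$ times a mixed third central moment under the weights proportional to $e^{\beta y_f}$. For $a,b\in[-1,1]^N$, its absolute value is thus at most $2\beta^2$.

Take $Z$ independent of the $Y_i$, let $Y_i'$ be independent copies of the $Y_i$, and put $V_t=\sqrt t\sum_iY_i+\sqrt{1-t}\,Z$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\,\Phi(V_t)=\frac12\sum_i\Big(t^{-1/2}\,\mathbb E\,\nabla\Phi(V_t)[Y_i]-\mathbb E\,\nabla^2\Phi(V_t)[Y_i',Y_i']\Big).$$

Expand both terms around $V_t-\sqrt t\,Y_i$, which is independent of $Y_i$ and $Y_i'$. The gradient term has mean zero, and the Hessian terms cancel. The two remainders are at most $\beta^2\sqrt t$ and $2\beta^2\sqrt t$.

Integrating over $t\in[0,1]$, the difference in the statement is at most $m\beta^2+\beta^{-1}\ln N$. Take $\beta=(\ln N/m)^{1/3}$. ∎

**Proof of Thm. 4.3.** For (a), let $\lambda$ be the empirical distribution of $\mathcal S$, and $Y_i(f)=\sigma_if(s_i)$. For (b), let $\lambda=\mu$ and $Y_i(f)=f(s_i)-\mathbb E_\mu[f]$. In both cases the quantity of interest is $\frac1m\mathbb E\max_f\sum_iY_i(f)$. It does not change if we keep one function from each class of functions that agree $\lambda$-almost everywhere.

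Choose vectors $v_f$ whose Gram matrix is the covariance of $m^{-1/2}\sum_iY_i$. They satisfy $\|v_f-v_g\|_2\le\|f-g\|_{L^2(\lambda)}$, and in case (b) they do not depend on $m$. Proposition 4.4 gives an antichain $\mathcal A$ for the almost-everywhere order, hence also for $\preceq$.

By Lemma A.3, the quantities for $\mathcal F$ and $\mathcal A$ are within $2(\ln N/m)^{2/3}$ of $w(\mathcal F)/\sqrt m$ and $w(\mathcal A)/\sqrt m$, respectively. Finally, $\frac43\sqrt{2\ln2}<1.57$. ∎

**Proof of Thm. 5.1.** In the definition of $\varepsilon$, we have $0\le du/dy\le2$. Since $u\ge\ell/m$, we also have $0\le d\varepsilon/du\le4$. So $\varepsilon$ is nondecreasing and $8$-Lipschitz.

Every nonempty candidate set has the form $\mathcal C_\tau=\{f\in\mathcal L:\hat{\mathbb E}_{\mathcal S}[f]\le\tau\}$, where $\tau\in\{0,1/m,\dots,1\}$ is its largest sample mean. For each such $\tau>0$, fix an antichain $\mathcal A_\tau\subseteq\mathcal C_\tau$ from Thm. 4.1.

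The $n$-MCERAs of $\mathcal C_\tau$ and $\mathcal A_\tau$ are convex and $\sqrt{\tau/(nm)}$-Lipschitz in the $nm$ signs, and their means are the ERAs. By Fact 3.3, their medians are within $O(\sqrt{\tau/(nm)})$ of their means. Apply the same fact with a union bound over at most $2m$ families. For a large enough $K'$, with probability at least $1-\eta$, all these $\tau$ satisfy
$$\hat{\mathsf R}^n_m(\mathcal C_\tau)\le\hat{\mathsf R}^n_m(\mathcal A_\tau)+\frac{K'}8\Big(1+\sqrt{\frac{\ln(2m/\eta)}n}\Big)\sqrt{\frac\tau m}.\tag{9}$$
For $\tau=0$, (9) holds with any singleton as $\mathcal A_0$. Assume (9) from now on.

Call a nonempty set *stable* for an algorithm if all its sample means are below the cut-off that the algorithm computes from that set. The cut-offs of TFP-R and TFP-B are nondecreasing under inclusion. By induction on the rounds, neither algorithm ever reports an element of a set that is stable for it.

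Consider the final candidate set of TFP-R with the lowered cut-off. If it is empty, there is nothing to prove. Otherwise it is some $\mathcal C_\tau$. It is stable for the original TFP-R, so $\tau\le\tau^*$. By (9) and the Lipschitz bound, every $f\in\mathcal C_\tau$ satisfies
$$\hat{\mathbb E}_{\mathcal S}[f]<\theta+\varepsilon\big(\hat{\mathsf R}^n_m(\mathcal C_\tau)\big)-\xi\le\theta+\varepsilon\big(\hat{\mathsf R}^n_m(\mathcal A_\tau)\big).$$
Hence $\mathcal C_\tau$ is stable for TFP-B, which therefore reports none of its elements. ∎
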